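\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CE}{\mathrm{CE}}

\title{Sharp bounds on the value of information for the optimal reinsurance problem with a hidden claim intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We compare two insurers with exponential utility who choose their reinsurance dynamically. One observes the claim intensity, the other only the claims, and each faces premia proportional to her own estimate of the intensity. Claims arrive as a Cox process with bounded intensity, and their size distribution is known and has a suitable exponential moment. We assume that the contracts have a convexity property and that the risk-adjusted profit margin stays in $(0,1/4]$. Under the expected value principle this covers all profitable business with proportional or excess-of-loss reinsurance and an insurer's loading of at most $75\%$. We prove that the ratio of the two certainty equivalents lies between explicit constants $0<\alpha_-<1<\alpha_+<\infty$, which depend neither on the law nor on the size of the intensity. Every value strictly between them occurs in a finite-state Markov modulated model. The lower bound is secured by a deterministic retention. If the intensity is an increasing function of a stochastically monotone Markov factor, the sharp bounds are $1$ and $\alpha_+$, so that full information never benefits the insurer.
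\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal reinsurance, partial information, value of information, Cox processes, Hawkes processes.\\
\textbf{\textit{JEL Classification codes:}} G220, C610, D830.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G35, 60G55.

\section{Introduction}

This paper determines how much an insurer can lose, and how much she can gain, when the claim intensity is hidden from the market. Our starting point is the model of \cite{BC}. There an unobservable factor drives the losses, the premia are computed from the observed claims, and the reinsurance strategy maximizing expected exponential utility is described by a backward stochastic differential equation (BSDE). Remark 2.4 of that paper shows that full information is preferable when it leaves the premia unchanged, and leaves the comparison open when the premia differ. They do differ under the usual calculation principles, which use the intensity when it is observed and its filtered estimate otherwise.

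Most comparisons in the literature on jump models concern strategies. This is the case in \cite{LB}, \cite[Section 5.3]{BC} and \cite{BL}; see also \cite{CCr} for contagion models, and \cite{BCCS} for the extension of the BSDE approach to partially observed jump clusters. Full and partial information are compared in specific diffusion models in \cite{JKL} and \cite{LY}. The value of knowing a market price of risk is studied in \cite{Pap} and \cite{CCo}, where both agents trade at the same prices. That public information can be harmful when it moves prices is an old idea, due to \cite{Hir}. We are not aware of earlier bounds on the value of information in reinsurance which hold uniformly over the hidden dynamics.

We work with a known claim size distribution and an arbitrary bounded hidden intensity. Let $\CE^\FF$ and $\CE^\GG$ be the certainty equivalents of the business under partial and full information. Under Assumptions \ref{ass:basic}--\ref{ass:profit} (an exponential moment, convex contracts, and a profit margin $\kappa$ with values in $(0,1)$) we prove that
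\begin{equation}\label{eq:intro}
\alpha_-\le\frac{\CE^\FF}{\CE^\GG}\le\alpha_+ ,
\end{equation}
where $\alpha_-$ and $\alpha_+$ are the minimum and the maximum of one explicit function, see \eqref{eq:Phi}. Like a prophet inequality (\cite{KS}), this compares an informed and an uninformed agent through constants that do not depend on the law of the underlying process.

Most of the paper is devoted to showing that the constants cannot be improved; for $\alpha_-$ we need $\kappa\le1/4$. The lower constant is approached when a rare scenario resembles the usual one for a long time. The upper constant is approached when the hidden factor is a branching process and the observed claims form a Hawkes process. Here we use the Cox representation of exponential Hawkes processes found in \cite{HC}. Both examples can be approximated by finite Markov chains, so \eqref{eq:intro} is already sharp for Markov modulated risk models.

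We also settle the sign of the comparison for stochastically monotone factors, such as birth and death chains, scalar diffusions and unknown constants, when the intensity increases with the factor. In these models the ratio is at least $1$. Thus the inequality that holds for equal premia is reversed.

Section \ref{sec:form} sets up the problem and Section \ref{sec:bounds} proves \eqref{eq:intro}. The extremal models are built in Section \ref{sec:sharp}. Section \ref{sec:prop} treats monotone factors and gives a numerical example. Two approximation lemmas are proved in the Appendix.

\section{Problem formulation}\label{sec:form}

\subsection{Model formulation}

Fix $T>0$ and a distribution $F_Z$ on $(0,\infty)$, and let $Z$ have law $F_Z$. An \emph{environment} is a bounded, nonnegative, measurable process $\lambda=\{\lambda_t\}_{t\in[0,T]}$ with $\E\int_0^T\lambda_t\,dt>0$. Let $\mathcal G_0$ be a $\sigma$-algebra with respect to which its whole path is measurable. Given $\mathcal G_0$, the claim times and sizes form a Poisson random measure $m=\sum_n\delta_{(T_n,Z_n)}$ with mean $\lambda_t\,dt\,F_Z(dz)$. We write $N_t$ for the number of claims up to time $t$ and $C_t$ for their total amount.

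Let $\FF$ be the filtration generated by $m$, and let $\GG$ be given by $\mathcal G_t=\mathcal G_0\vee\mathcal F_t$. An \emph{information flow} is a filtration $\HH$ with $\FF\subseteq\HH\subseteq\GG$. All filtrations are augmented to satisfy the usual conditions. If $\lambda^\HH$ denotes the $\HH$-predictable projection of $\lambda$, then $m$ has $\HH$-compensator $\lambda^\HH_t\,dt\,F_Z(dz)$. In particular $\hat\lambda\doteq\lambda^\FF$ is the filtered intensity.

\begin{example}[Markov modulated model]
By this we mean an environment $\lambda_t=\lambda(Y_t)$, where $Y$ is an irreducible, time-homogeneous, finite-state Markov chain with a fixed initial state and the function $\lambda$ is strictly positive.
\end{example}

\subsection{Problem statement}

With retention level $u\in[0,I]$ the insurer pays $g(z,u)$ on a claim of size $z$. If $I=\infty$, the interval is compactified. Under the flow $\HH$ the premium rate is $c\lambda^\HH_t$, the reinsurance premium rate is $q(u)\lambda^\HH_t$, and a \emph{strategy} is an $\HH$-predictable process with values in $[0,I]$. With interest rate $R\ge0$ the wealth satisfies
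\[
dX^u_t=\bigl(c-q(u_t)\bigr)\lambda^\HH_t\,dt-\int_0^\infty g(z,u_t)\,m(dt,dz)+RX^u_t\,dt,\qquad X^u_0=R_0 .
\]
The insurer maximizes $\E[1-e^{-\eta X^u_T}]$, where $\eta>0$. Put
\[
a(t)\doteq\eta e^{R(T-t)},\qquad b(t,u)\doteq a(t)\bigl(c-q(u)\bigr),\qquad M(t,u)\doteq\E\bigl[e^{a(t)g(Z,u)}\bigr].
\]
Then $e^{-\eta X^u_T}=e^{-a(0)R_0}D^u_T$, where
\begin{equation}\label{eq:D}
D^u_t\doteq\exp\Bigl(\sum_{T_n\le t}a(T_n)g(Z_n,u_{T_n})-\int_0^tb(s,u_s)\lambda^\HH_s\,ds\Bigr).
\end{equation}
We define
\[
V^\HH\doteq\inf_u\E[D^u_T],\qquad \CE^\HH\doteq-\frac1\eta\log V^\HH .
\]
Thus $\CE^\HH$ is the sure payment at time $T$ for which the insurer would give up the business. The \emph{ratio} of an environment is $\CE^\FF/\CE^\GG$. The next three assumptions are in force throughout.

\begin{assumption}\label{ass:basic}
The function $g$ is measurable, $0\le g(z,u)\le z$, both $g$ and $q$ are continuous in $u$, and $\E[e^{a(0)Z}]<\infty$.
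\end{assumption}

It follows that $b$ and $M$ are jointly continuous and $M\ge1$. Whenever we maximize a jointly continuous function over $u$, we select the largest maximizer, which is a Borel function of the other variables.

\begin{assumption}[Convexity]\label{ass:convex}
For all $t\in[0,T]$, $u_0,u_1\in[0,I]$ and $p\in[0,1]$ there is $u\in[0,I]$ such that
\[
q(u)\le(1-p)q(u_0)+pq(u_1),\qquad M(t,u)\le M(t,u_0)^{1-p}M(t,u_1)^p .
\]
\end{assumption}

\begin{assumption}[Profitability]\label{ass:profit}
The risk-adjusted profit margin
\begin{equation}\label{eq:kappa}
\kappa(t)\doteq\max_{u\in[0,I]}\{1+b(t,u)-M(t,u)\}
\end{equation}
satisfies $0<\kappa(t)<1$ for all $t\in[0,T]$.
\end{assumption}

We denote the maximizer in \eqref{eq:kappa} by $u^f(t)$ and note that $b(t,u^f(t))\ge\kappa(t)>0$. We also set
\[
\gamma(t)\doteq1-\kappa(t),\qquad h(x)\doteq x\log x-x+1\quad(x\ge0).
\]
Proposition \ref{prop:full} below shows that $\kappa>0$ simply means that a fully informed insurer always prefers writing the business to not writing it.

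\begin{example}[Standard contracts]\label{ex:contracts}
Let $\theta\ge\theta_i>0$. The expected value principle is $c=(1+\theta_i)\E[Z]$ and $q(u)=(1+\theta)\E[Z-g(Z,u)]$. The variance principle is $c=\E[Z]+\theta_i\E[Z^2]$ and $q(u)=\E[Z-g(Z,u)]+\theta\E[(Z-g(Z,u))^2]$.

For proportional reinsurance, $g(z,u)=uz$, Assumption \ref{ass:convex} holds under both principles with $u=(1-p)u_0+pu_1$, by H\"older's inequality. It also holds for excess-of-loss reinsurance, $g(z,u)=z\wedge u$, under the expected value principle. Indeed, let $\bar g(z)=(1-p)(z\wedge u_0)+p(z\wedge u_1)$ and choose $u$ with $\E[Z\wedge u]=\E[\bar g(Z)]$. If $u=\infty$, then $\bar g(Z)=Z$ a.s. Otherwise convexity and $\bar g(z)\le z$ give
\[
e^{a\bar g(z)}\ge e^{a(z\wedge u)}+ae^{au}\bigl(\bar g(z)-z\wedge u\bigr).
\]
In both cases $M(t,u)\le\E[e^{a(t)\bar g(Z)}]$, and H\"older's inequality applies again. These are the three cases considered in \cite[Section 5.3]{BC}.

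Under the expected value principle $b\le(1+\theta_i)a\,\E[g(Z,u)]\le(1+\theta_i)\log M$, whence $\kappa\le h(1+\theta_i)$. In particular $\kappa<1/4$ whenever $\theta_i\le3/4$.
\end{example}

Let $\xi$ be an $\HH$-predictable field with $0\le\xi(t,z)\le Ke^{a(0)z}$ for some $K\ge1$, and put
\[
\cE^\HH_t(\xi)\doteq\prod_{T_n\le t}\xi(T_n,Z_n)\,\exp\Bigl(-\int_0^t\!\int_0^\infty\bigl(\xi(s,z)-1\bigr)F_Z(dz)\,\lambda^\HH_s\,ds\Bigr).
\]
This local martingale is dominated by a multiple of the integrable variable $K^{N_T}e^{a(0)C_T}$, so it is an $\HH$-martingale. Under the measure with density $\cE^\HH_T(\xi)$ the compensator of $m$ is multiplied by $\xi$, see \cite[Chapter VIII]{Bre}. Writing $e^{ag}$ for the field $e^{a(t)g(z,u_t)}$, we have
\begin{equation}\label{eq:DE}
D^u_t=\cE^\HH_t(e^{ag})\exp\Bigl(-\int_0^t(1+b-M)(s,u_s)\,\lambda^\HH_s\,ds\Bigr).
\end{equation}
Switching to $u^f$ after an $\HH$-stopping time $\tau\le T$ therefore shows that, for every strategy $u$,
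\begin{equation}\label{eq:switch}
V^\HH\le\E[D^u_\tau].
\end{equation}

\begin{prop}[Full information]\label{prop:full}
If $\lambda$ is $\HH$-predictable, then $u^f$ is optimal and
\begin{equation}\label{eq:full}
V^\HH=V^\GG=\E\Bigl[\exp\Bigl(-\int_0^T\kappa(t)\lambda_t\,dt\Bigr)\Bigr]<1 .
\end{equation}
\end{prop}
\begin{proof}
Here $\lambda^\HH=\lambda$. By \eqref{eq:DE}, $D^u_T\ge\cE^\GG_T(e^{ag})\exp(-\int_0^T\kappa\lambda\,dt)$, with equality for $u^f$. Take the conditional expectation given $\mathcal G_0$.
\end{proof}

Hence $\CE^\GG$ is also the certainty equivalent of an insurer who observes the intensity as it evolves, without knowing its future.

\section{Bounds on the value of information}\label{sec:bounds}

For $t\in[0,T]$ and $x\ge0$ define
\[
\Theta(t,x,u)\doteq h(x)+b(t,u)-x\log M(t,u),\qquad \Theta(t,x)\doteq\max_u\Theta(t,x,u),
\]
\begin{equation}\label{eq:Phi}
\Gamma(t,x)\doteq h(x)-x\log\gamma(t),\qquad
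\Phi\doteq\frac{\Theta}{\Gamma},\qquad
\alpha_-\doteq\min_{t,x}\Phi(t,x),\qquad\alpha_+\doteq\max_{t,x}\Phi(t,x).
\end{equation}
One should think of claims arriving $x$ times as fast as the premia anticipate, at entropy cost $h(x)$.

For $r>0$ we have
\begin{equation}\label{eq:h}
h(x)-x\log r=1-r+r\,h(x/r),
\end{equation}
and $h\ge0$ vanishes only at $1$. Hence $\Gamma(t,x)\ge\kappa(t)$ and $\Theta(t,x)\ge\Theta(t,x,u^f(t))\ge\kappa(t)$. So $\Phi$ is positive and continuous, and it tends to $1$ as $x\to\infty$, uniformly in $t$. Moreover $\Phi(t,0)=1+\max_ub(t,u)>1$, while $\Theta-\Gamma\le\max_ub+x\log\gamma<0$ for large $x$. The extrema in \eqref{eq:Phi} are therefore attained, and $0<\alpha_-<1<\alpha_+<\infty$.

\begin{theorem}\label{thm:bounds}
Under Assumptions \ref{ass:basic}--\ref{ass:profit}, for every environment and every information flow $\HH$,
\[
\alpha_-\,\CE^\GG\le\CE^\HH\le\alpha_+\,\CE^\GG .
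\]
Moreover there is a deterministic strategy $u^-$, independent of the environment and of $\HH$, such that $\E[D^{u^-}_T]\le(V^\GG)^{\alpha_-}$.
\end{theorem}

The proof splits off an exponential martingale and applies H\"older's inequality. This device is classical, see \cite{Kaz}, and is related to the R\'enyi divergence bounds of \cite{ACD}. What makes it work here is that the remaining factor has mean exactly $V^\GG$.

\begin{proof}
For $\alpha>0$, $\alpha\ne1$, define the following functions of $(t,u)$:
\[
x_\alpha\doteq(M\gamma^{-\alpha})^{1/(1-\alpha)},\qquad \delta_\alpha\doteq b-(1-\alpha)(x_\alpha-1).
\]
By \eqref{eq:h},
\begin{equation}\label{eq:key}
\Theta(t,x,u)-\alpha\Gamma(t,x)=\delta_\alpha+(1-\alpha)\,x_\alpha\,h(x/x_\alpha).
\end{equation}
Given a strategy $u$, evaluate these functions at $(t,u_t)$ and set
\[
\xi\doteq\frac{x_\alpha e^{ag}}M,\qquad\zeta\doteq\frac{\gamma e^{ag}}M,\qquad\Pi\doteq\prod_{T_n\le T}\zeta(T_n,Z_n).
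\]
Since $\xi^{1-\alpha}\zeta^\alpha=e^{ag}$ and $\int\xi\,dF_Z=x_\alpha$, we get
\begin{equation}\label{eq:split}
D^u_T=\cE^\HH_T(\xi)^{1-\alpha}\,\Pi^\alpha\exp\Bigl(-\int_0^T\delta_\alpha(t,u_t)\lambda^\HH_t\,dt\Bigr).
\end{equation}
Since $\int\zeta\,dF_Z=1-\kappa$, we also have $\Pi=\cE^\GG_T(\zeta)\exp(-\int_0^T\kappa\lambda\,dt)$. Conditioning on $\mathcal G_0$ gives $\E[\Pi]=V^\GG$.

\emph{Upper bound.} Let $\alpha=\alpha_+$. The left side of \eqref{eq:key} is nonpositive, and the choice $x=x_\alpha$ gives $\delta_\alpha\le0$ for all $(t,u)$. By \eqref{eq:split}, $\Pi\le(D^u_T)^{1/\alpha}\cE^\HH_T(\xi)^{1-1/\alpha}$. H\"older's inequality yields $V^\GG\le\E[D^u_T]^{1/\alpha}$ for every strategy $u$.

\emph{Lower bound.} Let $\alpha=\alpha_-$ and fix $t$. We use the minimax theorem of \cite{Fan}. It states that $\max_u\inf_xf=\inf_x\max_uf$ if $f(u,x)$ is convex in $x$, continuous in $u$ on a compact set, and such that every convex combination of $f(u_0,\cdot)$ and $f(u_1,\cdot)$ is dominated by some $f(u,\cdot)$. The function \eqref{eq:key} has these properties, by $\alpha<1$ and Assumption \ref{ass:convex}. Thus
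\[
\max_u\delta_\alpha(t,u)=\inf_{x\ge0}\{\Theta(t,x)-\alpha\Gamma(t,x)\}\ge0 .
\]
Let $u^-(t)$ be the maximizer. By \eqref{eq:split} and H\"older's inequality, $\E[D^{u^-}_T]\le\E[\Pi]^\alpha=(V^\GG)^\alpha$.
\end{proof}

\section{The extremal risk models}\label{sec:sharp}

For $t_*\in[0,T]$, the \emph{model frozen at $t_*$} has the same $F_Z,g,c,q$, zero interest rate, risk aversion $a=a(t_*)$ and an arbitrary finite horizon $S$. Its coefficients are those of the original model at time $t_*$, and we drop the time argument from them. The following lemma, proved in the Appendix, allows us to work in frozen models.

\begin{lemma}\label{lem:reduce}
The ratio of any environment in a frozen model is a limit of ratios of Markov modulated models in the original problem.
\end{lemma}

\subsection{The lower constant}

Let $(t_*,x)$ minimize $\Phi$ and freeze the model at $t_*$. Since $\Phi(t_*,0)>1$, we have $x>0$. Put
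\[
\sigma\doteq x/\gamma,\qquad d\doteq x\log\sigma-\sigma+1,\qquad\text{so that}\qquad\Gamma(x)=d+\kappa\sigma .
\]
When claims arrive at rate $x$, the log-likelihood ratio of intensity $\sigma$ against intensity $1$ has drift $d$.

\begin{lemma}\label{lem:drift}
We have $\sigma>1$. If $\kappa\le1/4$, then $d\ge0$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_-$ and $L=\log\sigma$. The function
\[
\Theta(x')-\alpha\Gamma(x')=(1-\alpha)h(x')+\alpha x'\log\gamma+\max_u\{b(u)-x'\log M(u)\}
\]
is minimal at $x'=x$, and its last term is nonincreasing. Hence $(1-\alpha)\log x+\alpha\log\gamma\ge0$. This gives $\sigma>x>1$ and $\log x\ge\alpha L$.

Suppose that $d<0$. Then $\alpha=\Theta(x)/\Gamma(x)>\kappa/(\kappa\sigma)=e^{-L}$ and $x<(e^L-1)/L$. Using $\sinh v\le ve^{v^2/6}$ for $v>0$, we obtain
\[
Le^{-L}<\log x<\log\frac{e^L-1}{L}\le\frac L2+\frac{L^2}{24}.
\]
This forces $L>5/8$, because $e^{-5/8}>0.53>1/2+5/192$. The function $(1-e^{-L})/L$ is decreasing, so
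\[
\gamma=xe^{-L}<\frac{1-e^{-L}}L<\frac85\bigl(1-e^{-5/8}\bigr)<\frac34 ,
\]
that is, $\kappa>1/4$.
\end{proof}

\begin{prop}\label{prop:low}
If $\kappa(t_*)\le1/4$, there are environments in the frozen model whose ratios tend to $\alpha_-$.
\end{prop}
\begin{proof}
For $n\ge1$ take $S=n+n\Gamma(x)/\kappa$ and two scenarios. In the usual one $\lambda\equiv1$. In the rare one $\lambda=\sigma$ on $[0,n]$ and $\lambda=0$ afterwards. The prior odds of the rare scenario are $O_0=\exp(-dn-n^{2/3})$. By \eqref{eq:full},
\begin{equation}\label{eq:lowfull}
V^\GG\le e^{-\kappa S}+O_0e^{-\kappa\sigma n}\le2e^{-n\Gamma(x)} .
\end{equation}
For $t\le n$ the posterior odds and the filtered intensity are
\[
O_t=O_0\,\sigma^{N_t}e^{-(\sigma-1)t},\qquad\hat\lambda_t=\frac{1+\sigma O_{t^-}}{1+O_{t^-}}\in[1,\sigma].
\]
If no claim occurs after $n$, then $\hat\lambda_t=e^{n-t}/(O_n+e^{n-t})$ for $t>n$, and so
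\begin{equation}\label{eq:tail}
\int_n^S\hat\lambda_t\,dt\le\log(1+1/O_n).
\end{equation}

Fix an $\FF$-strategy $u$. All the estimates below are uniform in $u$. Let $\QQ$ have density $\cE^\FF_S(\xi)$, where $\xi=xe^{ag}/(M(u_t)\hat\lambda_t)$ for $t\le n$ and $\xi=0$ for $t>n$. Under $\QQ$ claims have intensity $x$ on $[0,n]$ and none occurs later. Moreover, $\QQ$-a.s.,
\begin{equation}\label{eq:LR}
\log\frac{D^u_S}{\cE^\FF_S(\xi)}=\int_0^n\log\frac{M(u_t)\hat\lambda_t}{x}\,dN_t+xn-\int_0^S\bigl(1+b(u_t)\bigr)\hat\lambda_t\,dt .
\end{equation}
On $[0,n]$ the $\QQ$-martingales $N_t-xt$ and $\int_0^t\log M(u_s)(dN_s-x\,ds)$ have variance $O(n)$. By Doob's inequality, for large $n$ both stay within $n^{3/5}$ of zero on an event of $\QQ$-probability at least $1/2$. On this event
\[
\log O_t=-d(n-t)-n^{2/3}+O(n^{3/5}),\qquad t\le n .
\]
Since $d\ge0$, it follows that $\hat\lambda=1+o(1)$ uniformly on $[0,n]$. Also, the integral in \eqref{eq:tail} is $O(n^{2/3})$. On this event \eqref{eq:LR} is therefore equal to
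\[
\int_0^n\bigl[x\log M(u_t)-x\log x+x-1-b(u_t)\bigr]dt+o(n)=-\int_0^n\Theta(x,u_t)\,dt+o(n).
\]
Consequently
\[
\E[D^u_S]\ge\E^\QQ\bigl[D^u_S/\cE^\FF_S(\xi)\bigr]\ge\tfrac12e^{-n\Theta(x)-o(n)} .
\]
Together with \eqref{eq:lowfull}, this bounds the ratio by $\Theta(x)/\Gamma(x)+o(1)=\alpha_-+o(1)$. The reverse inequality is Theorem \ref{thm:bounds}.
\end{proof}

\subsection{The upper constant}

Now let $(t_*,x)$ maximize $\Phi$, freeze the model at $t_*$, and write $\alpha=\alpha_+$. Let $\bar u$ maximize $\Theta(x,\cdot)$. The function $\Theta(\cdot,\bar u)-\alpha\Gamma$ attains its maximum, zero, at $x$. By \eqref{eq:key}, $x=x_\alpha(\bar u)$ and $\delta_\alpha(\bar u)=0$, that is,
\begin{equation}\label{eq:crit}
(x/\gamma)^\alpha M(\bar u)=x>0,\qquad b(\bar u)=(\alpha-1)(1-x).
\end{equation}
In particular $x\le\gamma^{\alpha/(\alpha-1)}<\gamma$. In this subsection we put
\[
L\doteq\log(\gamma/x)>0,\qquad\beta\doteq\frac L{1-x}.
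\]

For the retention $\bar u$, equality in the H\"older step of Theorem \ref{thm:bounds} would require $\int_0^S\hat\lambda_t\,dt-\beta N_S$ to be constant. In other words, each claim should add $\beta$ to the exposure on which premia will be charged. This suggests a Hawkes process with branching ratio $\beta$, which we must produce from a factor that is not influenced by the claims.

Let $Y$ be the continuous-state branching process with mechanism
\[
\Psi(v)=(1+v)\log(1+v)-\beta v=(1-\beta)v+\int_0^\infty(e^{-vz}-1+vz)\,\frac{e^{-z}}{z^2}\,dz .
\]
We recall from \cite[Chapters 3 and 5]{Li} that $Y$ is a nonnegative c\`adl\`ag Markov process with $\E[Y_t\mid Y_0]=e^{(\beta-1)t}Y_0$, and that for $v_0,\nu\ge0$
\[
\E\Bigl[\exp\Bigl(-v_0Y_t-\nu\int_0^tY_s\,ds\Bigr)\Bigm|Y_0\Bigr]=e^{-v_tY_0},\qquad v_t'=\nu-\Psi(v_t).
\]
Set $\omega_t=\log(1+v_t)$. If $Y_0$ has the gamma law with shape $A$ and scale $1$, then
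\begin{equation}\label{eq:affine}
\E\Bigl[\exp\Bigl(-v_0Y_t-\nu\int_0^tY_s\,ds\Bigr)\Bigr]=e^{-A\omega_t},\qquad\omega_t'=\beta-(\beta-\nu)e^{-\omega_t}-\omega_t .
\end{equation}
We take $Y_0$ exponential with mean $1$ and $\lambda=\beta Y$. This intensity is integrable but unbounded, and will be truncated at the end.

The next lemma is the version without immigration of \cite[Proposition 2.1]{HC}, which treats stationary Hawkes processes. We repeat the short argument.

\begin{lemma}\label{lem:hawkes}
For $\lambda=\beta Y$ we have $\hat\lambda_t=\beta A_{t^-}$, where $A_t\doteq e^{-t}+\sum_{T_n\le t}e^{-(t-T_n)}$.
\end{lemma}
\begin{proof}
By Bayes' formula (see the Appendix) and the Markov property, the conditional law of $Y_t$ is updated, up to normalization, by the weight $\exp(-\beta\int Y_s\,ds)$ between claims and by the weight $Y_{T_n}$ at a claim. For $\nu=\beta$ the expectation in \eqref{eq:affine} equals $e^{-A\beta(1-e^{-t})}(1+v_0)^{-Ae^{-t}}$. So a period of length $t$ without claims turns the gamma law with shape $A$ into the one with shape $Ae^{-t}$. A claim turns it into the one with shape $A+1$. The scale remains $1$.
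\end{proof}

\begin{prop}\label{prop:up}
In the frozen model, the supremum over $S>0$ and $j\ge1$ of the ratios of the environments $\min(\beta Y,j)$ is $\alpha_+$.
\end{prop}
\begin{proof}
\emph{Full information.} For $\nu=\kappa\beta$ the equation in \eqref{eq:affine} reads $\omega'=\beta(1-\gamma e^{-\omega})-\omega$, and $L$ is an equilibrium. The solution started at $0$ stays below it. Hence, for every $S$,
\begin{equation}\label{eq:upfull}
\E\Bigl[\exp\Bigl(-\kappa\int_0^S\beta Y_t\,dt\Bigr)\Bigr]\ge e^{-L}.
\end{equation}

\emph{A static inequality.} For $w\ge0$ let
\[
J(w)\doteq\max_u\{1+b(u)-e^{-w}M(u)\},
\]
with maximizer $\tilde u(w)$. Let $w=p\alpha L$ with $p\in[0,1]$, and let $u$ be given by Assumption \ref{ass:convex} for $u_0=u^f$ and $u_1=\bar u$. By \eqref{eq:crit},
\[
e^{-w}M(u)\le M(u^f)^{1-p}x^p\le(1-p)M(u^f)+px .
\]
Since $1+b(\bar u)-x=\alpha(1-x)=\alpha L/\beta$, we obtain
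\begin{equation}\label{eq:J}
\beta J(w)\ge w+\beta\kappa\Bigl(1-\frac w{\alpha L}\Bigr),\qquad0\le w\le\alpha L .
\end{equation}
We also have $b(\tilde u(w))\ge b(u^f)>0$. This is trivial for $w=0$. For $w>0$ it follows from
\[
b(\tilde u)-b(u^f)\ge e^{-w}\bigl(M(\tilde u)-M(u^f)\bigr)\ge e^{-w}\bigl(b(\tilde u)-b(u^f)\bigr).
\]

\emph{A strategy for $\lambda=\beta Y$.} Fix $w\in(0,\alpha L)$, and take $S$ so large that $2w/S\le\beta\kappa(1-w/(\alpha L))$. Define
\[
f(t,A)\doteq w(S-t)\bigl(1-e^{-A/S}\bigr),\qquad\Delta_t\doteq f(t,A_{t^-}+1)-f(t,A_{t^-}),\qquad u_t\doteq\tilde u(\Delta_t).
\]
Then $0\le f\le wS$, $f(S,\cdot)=0$, $-\partial_tf\le wA/S$, $0\le\partial_Af\le w$ and $|\partial_A^2f|\le w/S$. In particular $\Delta_t\in[0,w]$. Between claims $A_t'=-A_t$, and \eqref{eq:J} gives
\[
-\frac d{dt}f(t,A_t)=-\partial_tf+A_t\,\partial_Af\le A_t\Bigl(\Delta_t+\frac{2w}S\Bigr)\le\beta A_tJ(\Delta_t).
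\]
So between claims the logarithmic derivative of $D^u_te^{-f(t,A_t)}$ is at most $(1-e^{-\Delta_t}M(u_t))\hat\lambda_t$. At a claim this process is multiplied by $\xi\doteq e^{ag-\Delta}$. Therefore
\[
D^u_t\le e^{f(t,A_t)-f(0,1)}\,\cE^\FF_t(\xi).
\]
Let $\tau=T_n\wedge S$. Up to $\tau$ we have $\hat\lambda\le\beta n$, so $\cE^\FF_\tau(\xi)$ is the density of a probability $\QQ_n$. Under $\QQ_n$ the claim intensity up to $\tau$ is at most $K(1+N_{t^-})$, where $K=\beta\max_uM(u)$. Gronwall's lemma gives $\E^{\QQ_n}[N_\tau]\le e^{KS}$, so that $\QQ_n(T_n\le S)\le e^{KS}/n$. Hence
\begin{equation}\label{eq:uppart}
\E[D^u_\tau]\le e^{-f(0,1)}\bigl(1+e^{(w+K)S}/n\bigr).
\end{equation}

\emph{Truncation.} Apply Lemma \ref{lem:stable} to $\lambda^j=\min(\beta Y,j)$. By \eqref{eq:upfull}, $\lim_jV^\GG_j\ge e^{-L}$. By \eqref{eq:uppart}, in which $n$ is arbitrary, $\limsup_jV^\FF_j\le e^{-f(0,1)}$. The lower limit of the ratios is thus at least
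\[
\frac{f(0,1)}L=\frac wL\,S\bigl(1-e^{-1/S}\bigr).
\]
Let $S\to\infty$ and then $w\uparrow\alpha L$. The reverse inequality is Theorem \ref{thm:bounds}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{ass:basic}--\ref{ass:profit} hold. The supremum of $\CE^\FF/\CE^\GG$ over Markov modulated models is $\alpha_+$. If moreover $\kappa(t)\le1/4$ for all $t$, then the infimum is $\alpha_-$, and every number in $(\alpha_-,\alpha_+)$ is the ratio of a Markov modulated model.
\end{theorem}
\begin{proof}
The supremum and the infimum are given by Theorem \ref{thm:bounds}, Propositions \ref{prop:low} and \ref{prop:up}, and Lemma \ref{lem:reduce}. Given $r\in(\alpha_-,\alpha_+)$, choose independent Markov modulated models $\lambda^0$ and $\lambda^1$ with ratios below and above $r$. The pair of underlying chains is a finite irreducible chain, so $(1-p)\lambda^0+p\lambda^1$ is a Markov modulated model for each $p\in[0,1]$. Its ratio is continuous in $p$ by Lemma \ref{lem:stable}, hence it takes the value $r$.
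\end{proof}

\section{Some properties of the value of information}\label{sec:prop}

\subsection{Monotone factors}

A real c\`adl\`ag Markov process $Y$, not necessarily time-homogeneous, is \emph{stochastically monotone} if its transition operators preserve bounded nondecreasing functions. We call an environment \emph{monotone} if $\lambda_t=\lambda(t,Y_t)$ for such a process, with $\lambda(t,\cdot)$ nondecreasing and $\mathcal G_0$ generated by $Y$.

\begin{theorem}\label{thm:mono}
Under Assumptions \ref{ass:basic}--\ref{ass:profit}, every monotone environment satisfies
\[
\CE^\GG\le\CE^\FF\le\alpha_+\CE^\GG ,
\]
and neither constant can be improved within this class.
\end{theorem}
\begin{proof}
Let $\varphi_t=\exp(-\int_t^T\kappa\lambda\,ds)$ and $\varphi(t,y)=\E[\varphi_t\mid Y_t=y]$. We first show that $\varphi(t,\cdot)$ is nonincreasing. Let $s_1<s_2<\dots$ be the points in $(t,T]$ of an independent Poisson process with rate $K\ge\sup\kappa\lambda$. Then $\varphi_t$ is the mean over these points of
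\[
\prod_i\bigl(1-\kappa(s_i)\lambda(s_i,Y_{s_i})/K\bigr).
\]
Each factor is a nonnegative nonincreasing function of $Y_{s_i}$. For fixed points, backward induction shows that the expectation of the product given $Y_t=y$ is nonincreasing in $y$.

Let the partially informed insurer use $u^f$, and write $b_t=b(t,u^f(t))>0$. By \eqref{eq:D},
\[
D^{u^f}_t\varphi_t=\varphi_0\,\cE^\GG_t(e^{ag})\exp\Bigl(\int_0^tb_s(\lambda_s-\hat\lambda_s)\,ds\Bigr).
\]
This is a $\GG$-martingale times an adapted process with bounded derivative. Integration by parts gives
\begin{align*}
\E[D^{u^f}_T]-V^\GG&=\int_0^Tb_t\,\E\bigl[D^{u^f}_t\varphi_t(\lambda_t-\hat\lambda_t)\bigr]dt\\
&=\int_0^Tb_t\,\E\Bigl[D^{u^f}_t\,\mathrm{Cov}\bigl(\varphi(t,Y_t),\lambda(t,Y_t)\mid\mathcal F_t\bigr)\Bigr]dt .
\end{align*}
In the last step we used that, given $Y_t$, the future of $Y$ is independent of its past and of $\mathcal F_t$. A nonincreasing and a nondecreasing function of one variable have nonpositive covariance. Hence $V^\FF\le V^\GG$. The upper bound is Theorem \ref{thm:bounds}.

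A deterministic environment has ratio $1$. A branching process is stochastically monotone, by the branching property. The environments of Proposition \ref{prop:up} are therefore monotone. They remain so after the deterministic time change in Step 1 of the proof of Lemma \ref{lem:reduce}, with $Y$ held constant outside the interval used there. So $\alpha_+$ is sharp.
\end{proof}

The covariance above is strictly negative for $t<T$ when, for instance, the intensity is a nondegenerate positive random constant. In that case full information strictly harms the insurer.

\subsection{A minimax retention}

Suppose that $\kappa\le1/4$. The strategy $u^-$ needs no model for the factor and secures the fraction $\alpha_-$ of $\CE^\GG$. By Theorem \ref{thm:sharp}, an insurer who knows the law of the factor and computes her optimal strategy from the BSDE cannot guarantee a larger fraction.

The retention $u^-$ is at least as prudent as $u^f$. Indeed it maximizes $b-\chi(M)$, where $\chi(M)=(1-\alpha_-)(M\gamma^{-\alpha_-})^{1/(1-\alpha_-)}$, while $u^f$ maximizes $b-M$. Adding the two optimality inequalities shows that $\chi(M)-M$ is no larger at $u^-$ than at $u^f$. Since $\chi'>1$ on $[1,\infty)$, we get $M(t,u^-(t))\le M(t,u^f(t))$.

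\subsection{Effect of the safety loading}

\begin{example}
Take unit claims, proportional reinsurance and the expected value principle, with $R=0$, $\eta=0.3$ and $\theta=0.25$. Then
\[
\Theta(x)=h(x)-0.3\,(0.25-\theta_i)+0.3\,(1.25-x)^+,\qquad\kappa=\Theta(1.25).
\]
For $\theta_i=0.2$, numerical evaluation gives $\kappa\approx0.0139$, $\alpha_-\approx0.30$ (at $x=1.25$) and $\alpha_+\approx5.39$ (at $x\approx0.92$). Hiding the intensity can thus destroy about $70\%$ of the value of the business, or multiply it by more than five.

As $\theta_i$ decreases to the break-even level, about $0.154$, we have $\kappa\to0$. Then $\alpha_-\le\Phi(1.25)\le\kappa/h(1.25)\to0$ and $\alpha_+\ge\Phi(1)=0.3\,\theta_i/\log(1/\gamma)\to\infty$. So neither bound can be made uniform in the premia.
\end{example}

\section{Conclusions}

For convex contracts and a profit margin in $(0,1/4]$, the possible values of $\CE^\FF/\CE^\GG$ are, up to the two endpoints, exactly the values of the function $\Phi$. Full information never helps when the environment is monotone. Three cases are left open: the best constants for larger margins (the lower one for $\kappa>1/4$ and the upper one for $\kappa\ge1$), unprofitable business, and claim size distributions which depend on the hidden factor.

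\appendix
\section{Approximation of environments}

Let $\PP_0$ be the law on the canonical space under which $m$ is Poisson with mean $dt\,F_Z(dz)$. For an intensity $\lambda\ge0$ with $\E\int_0^T\lambda_t\,dt<\infty$ put
\[
\ell_t\doteq\exp\Bigl(\int_0^t(1-\lambda_s)\,ds\Bigr)\prod_{T_n<t}\lambda_{T_n},
\]
and let $\langle\cdot\rangle$ denote the expectation over the intensity with the claims held fixed. By Bayes' formula (\cite[Chapter VI]{Bre}), the law $\PP$ of the claims has density $\langle\ell_T\rangle$ with respect to $\PP_0$. The posterior law of the intensity just before time $t$ has density $\ell_t/\langle\ell_t\rangle$ with respect to its prior law. In particular $\hat\lambda_t=\langle\lambda_t\ell_t\rangle/\langle\ell_t\rangle$, with $0/0=0$. Filtered intensities and $\FF$-strategies are thus defined on one canonical space. For unbounded $\lambda$ we define $D^u$ and $V^\GG$ by \eqref{eq:D} and \eqref{eq:full}.

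\begin{lemma}\label{lem:stable}
Let $\lambda$ be as above, and let $\lambda^j$ be environments on the same space with $\varepsilon_j\doteq\E\int_0^T|\lambda^j_t-\lambda_t|\,dt\to0$. Then $V^\GG_j\to V^\GG$. Moreover:
\begin{enumerate}
\item if the $\lambda^j$ and $\lambda$ have a common bound, then $V^\FF_j\to V^\FF$;
\item if $u$ is an $\FF$-strategy with $b(t,u_t)\ge0$, then $\limsup_jV^\FF_j\le\E[D^u_{T_n\wedge T}]$ for every $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The convergence of $V_j^\GG$ is clear from \eqref{eq:full}. Poisson processes with intensities $f$ and $f'$ can be coupled so that they differ with probability at most $\int|f-f'|$. Hence $\E_0\langle|\ell^j_t-\ell_t|\rangle\le2\varepsilon_j$, and $\PP_j\to\PP$ in total variation. On the product of the two probability spaces and $[0,T]$, the functions $\lambda^j\ell^j$ converge to $\lambda\ell$ in measure. Their integrals $\E\int_0^T\lambda^j_t\,dt$ converge to that of $\lambda\ell$, so by Scheff\'e's lemma they converge in $L^1$. Since $\langle\ell_t\rangle>0$ $\PP$-a.s., it follows that $\hat\lambda^j\to\hat\lambda$ in $d\PP\otimes dt$-measure.

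(1) For a constant $K$ independent of $u$ and $j$,
\[
\bigl|\E_j[D^{u,j}_T]-\E[D^u_T]\bigr|\le K\,\E_0\Bigl[e^{a(0)C_T}\bigl|\langle\ell^j_T\rangle-\langle\ell_T\rangle\bigr|\Bigr]+K\,\E\Bigl[e^{a(0)C_T}\int_0^T|\hat\lambda^j_t-\hat\lambda_t|\,dt\Bigr].
\]
For $K$ large enough, the densities are at most $e^TK^{N_T}$ and the filtered intensities are at most $K$. Both terms tend to zero by dominated convergence.

(2) Let $\tau=T_n\wedge T$. By \eqref{eq:switch}, $V^\FF_j\le\E_j[D^{u,j}_\tau]$. Since $b\ge0$, we have $D^{u,j}_\tau\le e^{a(0)C_\tau}$. Under $\PP$ and under each $\PP_j$, the variable $C_\tau$ is stochastically dominated by a sum of $n$ independent copies of $Z$. This uniform integrability and the convergence in total variation give $\E_j[D^{u,j}_\tau]-\E[D^{u,j}_\tau]\to0$. Every subsequence has a further subsequence along which $\hat\lambda^j\to\hat\lambda$ almost everywhere. Along it, Fatou's lemma in $t$ gives $\limsup_jD^{u,j}_\tau\le D^u_\tau$ $\PP$-a.s. We conclude by the reverse Fatou lemma.
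\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
\emph{Step 1: time change.} Let $\lambda$ be an environment on $[0,S]$ in the model frozen at $t_*$. Choose intervals $[t_\varepsilon,t_\varepsilon+\varepsilon]\subseteq[0,T]$ containing $t_*$. Put $\lambda^\varepsilon_t=(S/\varepsilon)\lambda_{S(t-t_\varepsilon)/\varepsilon}$ on this interval and $\lambda^\varepsilon_t=0$ elsewhere. The time change identifies the claims, the strategies and the integrated filtered intensities of the two models. The only difference is that $a(t_*)$ is replaced by $a(t)=a(t_*)+O(\varepsilon)$. Hence, uniformly in $u$,
\[
|D^{u,\varepsilon}_T-D^u_S|\le Ke^{a(0)C_S}\min\{1,\varepsilon(1+C_S)\}.
\]
So $V^\FF$ converges as $\varepsilon\to0$, and $V^\GG$ converges by \eqref{eq:full}. The ratio of $\lambda^\varepsilon$ therefore tends to that of $\lambda$.

\emph{Step 2: finite chains.} Let $\lambda$ now be an environment on $[0,T]$. By Lemma \ref{lem:stable}(1) it suffices to approximate it in $L^1(d\PP\otimes dt)$ by uniformly bounded Markov modulated models. Since $L^1[0,T]$ is separable, we may assume that $\lambda$ equals one of finitely many continuous positive functions $f_1,\dots,f_k$, with probabilities $p_1,\dots,p_k>0$.

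We use a standard Erlang clock. The chain has a starting state $*$, with intensity $1$, and states $(i,l)$ for $1\le i\le k$ and $0\le l\le\lceil jT\rceil$, with intensity $f_i(\min(l/j,T))$. It moves from $*$ to $(i,0)$ at rate $jp_i$, from $(i,l)$ to $(i,l+1)$ at rate $j$, and from $(i,\lceil jT\rceil)$ to $*$ at rate $1/j$. This chain is irreducible. Realize it so that the index $i$ first chosen is the one with $\lambda=f_i$. It returns to $*$ before time $T$ with probability at most $T/j$. The law of large numbers for the Poisson process of rate $j$ now gives the required convergence as $j\to\infty$.
\end{proof}

\end{document}
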